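# A Sharp Batch-Size Threshold for Mean-Field Rényi Variational Inference in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large a mini-batch must be for a sub-sampled objective to stand in for the variational Rényi (VR) bound. We consider $0<\alpha<1$ and mean-field Gaussian approximations to Bayesian linear regression with $d$ weights, in the worst case over datasets. If the batch size satisfies $M\le(1-\alpha)d$, every mini-batch objective can favour an arbitrarily poor approximation over one whose loss is bounded. If $M>(1-\alpha)d$, an explicit convex objective avoids this failure, and its minimiser is within $2/(1-\alpha)$ nats of the best mean-field VR bound in every dimension. Some objective recovers the optimum exactly if and only if $M\ge d$. We also consider auxiliary parameters: on large datasets, an exact, smooth and non-degenerate fixed point scheme needs at least $d^2/(4M^2)$ parameters. All the results concern the bias of sub-sampling, and we do not bound the variance of the gradients.

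## 1 Introduction

Variational inference (VI) scales to large datasets because its objective is a sum over datapoints, so that a single datapoint gives an unbiased gradient [2]. Its mean-field form, however, tends to be over-confident. The VR bound of Li and Turner [1] replaces the Kullback-Leibler divergence by Rényi's $\alpha$-divergence, and gives broader approximations when $\alpha<1$. The sum over datapoints is lost in the process. Li and Turner therefore proposed two mini-batch approximations, which recover stochastic expectation propagation (SEP) [3] and black-box alpha (BB-$\alpha$) [4]. They proved a one-sided bound for the second, and left further study of the biases to future work.

Three lines of later work bear on this question. First, the effect of Monte Carlo (MC) sampling from the approximation has been studied in depth [5, 6], and the full-batch mean-field optimum has been characterised for Gaussian targets [7]. These analyses evaluate the whole likelihood. Second, multi-observation elicitation [8] asks which statistics minimise a loss that sees several datapoints at once, and provides general tests for impossibility. Third, determinantal identities remove the sub-sampling bias of matrix inverses [9], using batches whose size is random. To our knowledge, it has remained open whether a better approximation could make the VR bound trainable with small batches.

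We answer this question for the running example of [1], a mean-field Gaussian approximation to Bayesian linear regression, with $0<\alpha<1$. A lower bound for this model applies to any method intended for general use. Our contributions are as follows.

- We prove that no objective with batch size $M\le(1-\alpha)d$ ranks approximations even roughly as the VR bound does. For $M\le(1-\alpha)d/2$, we also give two datasets with very different optima that SEP and BB-$\alpha$ cannot tell apart when their means are held at the true value.
- We construct the *rounded energy*, which works as soon as $M>(1-\alpha)d$. The loss of its minimiser is bounded independently of the dimension and the data.
- We show that an exact objective needs precisely $M\ge d$. For fixed $M$ and large datasets, exact smooth non-degenerate schemes need order $d^2$ parameters, as many as a full covariance matrix.

## 2 Background

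This section sets up the model and says what we ask of a mini-batch method. Throughout, $0<\alpha<1$, $N\ge d\ge2$ and $1\le M\le N$. We write
$$\beta=1-\alpha,\qquad r=\beta d,$$
and $\delta_1,\dots,\delta_d$ denote the standard basis vectors.

### 2.1 The VR bound for linear regression

Let $\theta\sim\mathcal N(0,I_d)$ and $y_n\mid x_n,\theta\sim\mathcal N(\theta^\top x_n,1)$ for $n=1,\dots,N$. Given a dataset $\mathcal D$ with design matrix $X$, the posterior is $\mathcal N(\mu,\Lambda^{-1})$ with $\Lambda=I+X^\top X$. The VR bound is
$$\mathcal L_\alpha(q)=\log p(\mathcal D)-\mathrm D_\alpha[q\,\|\,p(\theta|\mathcal D)].$$
For $q=\mathcal N(\mu_q,V)$ with $V=\operatorname{diag}(v)$, Gaussian integration gives
$$\mathrm D_\alpha=\frac\alpha2(\mu_q-\mu)^\top(\alpha\Lambda^{-1}+\beta V)^{-1}(\mu_q-\mu)+\frac{F(v)-\beta\log\det\Lambda}{2\beta},$$
where
$$F(v)=\log\det(\alpha I+\beta V\Lambda)-\beta\sum_i\log v_i. \tag{1}$$

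The best mean is always $\mu$. It minimises the ridge regression loss, which needs only batches of size one. We therefore set $\mu_q=\mu$ and study the variances. Expanding (1) in principal minors gives
$$e^{F(v)}=\sum_{T\subseteq[d]}\alpha^{d-|T|}\beta^{|T|}\det(\Lambda_T)\prod_i v_i^{\mathbf 1\{i\in T\}-\beta}. \tag{2}$$
As a function of $\log v$, $F$ thus has a positive definite Hessian. It is coercive because $(\beta,\dots,\beta)$ is interior to the unit cube. It therefore has a unique minimiser $v^*$, which depends smoothly on $\Lambda$. With $F^*=F(v^*)$, the *loss*
$$R(v)=\frac{F(v)-F^*}{2\beta}$$
is the number of nats by which $v$ falls short of the best VR bound in the family.

### 2.2 Mini-batch energies

Let $\mathcal S$ consist of $M$ datapoints drawn uniformly without replacement. An *$M$-batch energy* is a function
$$\Phi(v;\mathcal D)=\mathbb E_{\mathcal S}[\phi(v;\mathcal S)],$$
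which is to be minimised. Here $\phi$ is any real-valued function, and it may depend on $N,d,M$ and $\alpha$. Any MC noise is averaged into $\phi$. Up to sign, this includes the evidence lower-bound, BB-$\alpha$, and the energy approximation of [1] with any number of MC samples.

We call $\Phi$ **exact** if $v^*$ is its unique minimiser for every dataset. We call it **faithful** if there is a non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ such that, for all datasets and all $v,v'$,
$$\Phi(v';\mathcal D)\le\Phi(v;\mathcal D)\quad\Longrightarrow\quad R(v')\le\omega(R(v)).$$
Faithfulness is a weak demand, since $\omega$ may grow arbitrarily fast. It says that decreasing the energy from a good starting point cannot lead to an arbitrarily bad one. Table 1 summarises what can be achieved.

**Table 1:** The three regimes of mini-batch training.

| Batch size | Faithful energy | Exact energy | Loss of our minimiser |
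|---|---|---|---|
| $M\le(1-\alpha)d$ | no | no | – |
| $(1-\alpha)d<M<d$ | yes | no | less than $2/(1-\alpha)$ |
| $M\ge d$ | yes | yes | $0$ |

## 3 Lower bounds on the batch size

Could a new energy succeed with small batches? The following theorem shows that it cannot. This and all later theorems are proved in the appendix. The constants $c,C>0$ depend only on $\alpha,d,M$. A dataset has *scale* $\kappa$ if its outputs are zero and its inputs have norm at most $C\sqrt{\kappa/N}$.

**Theorem 1.** *If $M\le r$, then **no** $M$-batch energy is faithful. If $M<r$, then for every $M$-batch energy and every $\kappa\ge1$ there are a dataset of scale $\kappa$ and variances $v,v'$ with*
$$\Phi(v';\mathcal D)\le\Phi(v;\mathcal D),\qquad R(v)\le C,\qquad R(v')\ge c\log\kappa-C.$$

Taking $\kappa=N$ gives bounded inputs and a loss that grows like $\log N$.

The threshold has a simple explanation. Suppose that the data determine $\ell$ generic directions with precision $\kappa$. Variances of the size of the prior give $F\approx\ell\log\kappa$, while variances of size $1/\kappa$ give $F\approx r\log\kappa$. The VR bound therefore tests whether the design has rank above $r$, and a batch of at most $r$ points cannot exhibit such a rank.

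To make this rigorous we hide the rank in the parity of a signed cycle. Signed cycles also give lower bounds for learning determinantal point processes [10]. Our averaging step is the classical argument for parity [11], and a form of the mixture test of [8].

Existing algorithms have a symmetry that allows a stronger conclusion. A *reflection* changes the signs of some coordinates of $\theta$. Consider an algorithm that starts from a data-independent state and updates it repeatedly from mini-batches. We call it *sign-blind* if the law of each update

- depends on the data only through the $M$ likelihood functions in the batch, and
- is unchanged when one reflection is applied to all of them.

The state may have any size, and the algorithm need not have an energy. On datasets with zero outputs, the posterior mean is zero. With $\mu_q$ held there, both $q$ and the prior are invariant under reflections. Hence SEP, BB-$\alpha$ and the MC versions of the energy approximation, including VR-max, are all sign-blind.

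**Theorem 2.** *Suppose that $J=\lfloor d/(M\lceil1/\beta\rceil+1)\rfloor\ge1$. For every $\kappa\ge1$ there are two datasets of scale $\kappa$ on which each sign-blind algorithm has the **same** output distribution, after any number of steps. Their losses satisfy*
$$\alpha R_+(v)+\beta R_-(v)\ge\frac{\alpha J}{2}\log\kappa-C\qquad\text{for all }v.$$
*In particular, the expected loss is at least this large on one of the two datasets.*

The condition $J\ge1$ holds whenever $M\le r/2$. If $1/\beta$ is an integer, as for $\alpha=1/2$, it is equivalent to $M<r$. The proof also shows that $J$ of the optimal variances differ between the two datasets by a factor of at least $c\kappa$.

For a sense of scale, the network used on the Boston data in [1] has about 750 weights and was trained with $M=32$. For a linear model of that size, Theorem 1 applies to every $\alpha\in(0,0.95]$.

## 4 Attaining the threshold

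This section constructs an energy for every $M>r$ and gives its stochastic gradient. It then turns to exact recovery.

### 4.1 The rounded energy

Let $e_j$ denote the $j$th elementary symmetric polynomial of the eigenvalues of a matrix. Put
$$E_j(v)=\binom dj^{-1}e_j(V\Lambda),\qquad b_j=\binom dj\beta^j\alpha^{d-j}.$$
Then (1) becomes
$$e^{F(v)}=\det(V)^{-\beta}\sum_{j=0}^d b_jE_j(v). \tag{3}$$

The term $E_j$ can be estimated without bias from $j$ datapoints. The weights $b_j$ form a binomial distribution with mean $r$, and we replace it by a distribution $\pi$ that has the same mean but is concentrated next to $r$.

- If $r$ is not an integer, put $\pi_{\lfloor r\rfloor}=\lceil r\rceil-r$ and $\pi_{\lceil r\rceil}=r-\lfloor r\rfloor$.
- If $r$ is an integer, put $(\pi_{r-1},\pi_r,\pi_{r+1})=(\frac14,\frac12,\frac14)$.

The *rounded energy* is
$$\Phi_\pi(v)=\det(V)^{-\beta}\sum_j\pi_jE_j(v). \tag{4}$$

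**Theorem 3.** *If $M>r$, then $\Phi_\pi$ is an $M$-batch energy whose per-batch terms are convex in $\log v$. Moreover:*

1. *it is **faithful**, with an affine $\omega$ depending only on $\alpha$ and $d$;*
2. *for every dataset it has a unique minimiser $\hat v$, and $R(\hat v)<2/(1-\alpha)$;*
3. *if the posterior factorises, then $\hat v$ gives the exact posterior.*

**Corollary 1.** *A faithful $M$-batch energy exists if and only if $M>(1-\alpha)d$.*

For $\alpha=1/2$ the total loss is below four nats, however many weights there are. When $r<1$, the minimiser is $\hat v_i=1/\Lambda_{ii}$, so ordinary VI is the member of this family with batch size one.

The passage from (3) to (4) is related to Gurvits's capacity bounds [12] and to the comparison of fixed-size and varying-size determinantal processes [13]. Comparing the two sums term by term introduces factors that grow with $d$. The main step of our proof shows that the factors at $\hat v$ and $v^*$ nearly cancel.

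Neither approximation in [1] has the third property. For the energy approximation, take $N=d$, $x_n=\sqrt\kappa\,\delta_n$, $y_n=0$ and $M=fd$ with $\beta<f<1$. It minimises the sum over $i$ of
$$f\log\big(\alpha+\beta v_i(1+\kappa/f)\big)+(1-f)\log(\alpha+\beta v_i)-\beta\log v_i.$$
As $\kappa\to\infty$, every variance is inflated by the factor $\alpha f/(f-\beta)>1$, so the loss is proportional to $d$.

For SEP, take the two inputs $(1,1)$ and $(1,-1)$ with zero outputs. The posterior is $\mathcal N(0,I/3)$. At this $q$, both tilted distributions have marginal variances $3/(9-4\beta^2)>1/3$, so the posterior is not a fixed point. The remark on the exactness of SEP in [1, Appendix F] therefore needs a further assumption.

### 4.2 Implementation

Algorithm 1 returns an unbiased gradient of (4), and it is sign-blind. The coefficients in step 2 can be found by polynomial interpolation. Step 3 is a fixed-size version of the expected determinant identities used in [9].

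> **Algorithm 1:** one stochastic gradient of the rounded energy.
>
> 1. Draw a mini-batch $\mathcal S$ with design matrix $X_{\mathcal S}$.
> 2. Compute the coefficients $c_{i,l}$ of $\xi^i\zeta^l$ in $\det(I+\xi V+\zeta VX_{\mathcal S}^\top X_{\mathcal S})$.
> 3. For $j$ in the support of $\pi$, set
> $$\hat E_j=\binom dj^{-1}\sum_{l=0}^j\frac{\binom Nl}{\binom Ml}\,c_{j-l,l}.$$
> 4. Return the gradient of $\det(V)^{-\beta}\sum_j\pi_j\hat E_j$ with respect to $\log v$.

### 4.3 Exact recovery and auxiliary parameters

When $M\ge d$, Algorithm 1 can be run with $b$ in place of $\pi$, which removes the remaining loss. No smaller batch suffices, however close $\alpha$ is to one.

**Theorem 4.** *An exact $M$-batch energy exists if and only if $M\ge d$.*

One might hope to trade batch size for a few additional parameters, such as a low-rank correction. A *scheme with $m$ parameters* has a state $z$ in an open subset of $\mathbb R^m$, an update $g(z;\mathcal S)\in\mathbb R^m$, and a read-out $\nu(z)$ of the variances. Both maps are $C^\infty$ in all their arguments. The fixed points are the zeros of
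$$h(z;\mathcal D)=\mathbb E_{\mathcal S}[g(z;\mathcal S)].$$

A fixed point is *non-degenerate* if $\partial_zh$ is invertible there. It then continues uniquely to nearby datasets. We call the scheme *exact* if every dataset has a non-degenerate fixed point whose continuation reads out $v^*$ on a neighbourhood of that dataset. No symmetry is assumed.

**Theorem 5.** *If $N\ge(M+1)d^2$, every exact scheme has $m\ge d^2/(4M^2)$ parameters.*

For fixed $M$ this order is optimal. Let $z$ be a positive definite matrix, use the update $I+Nx_nx_n^\top-z$, and read out the optimum for the precision matrix $z$. This is exact with $M=1$ and $m=d(d+1)/2$. By Theorem 5, an exact scheme with only $O(d)$ parameters needs $M=\Omega(\sqrt d)$ on large datasets.

## 5 Conclusion

For mean-field Gaussian inference in linear regression with $0<\alpha<1$, the smallest batch size of a faithful energy is $\lfloor(1-\alpha)d\rfloor+1$, and that of an exact energy is $d$. For fixed $\alpha$, no redesign of the mini-batch energy can therefore follow the VR bound with a batch size independent of the dimension.

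These statements are worst-case, and the datasets in Theorems 1 and 2 are ill-conditioned. We have not bounded the variance of Algorithm 1, which may be large, and our upper bounds rely on the Gaussian likelihood. The best dependence on $M$ in Theorem 5 and the range $\alpha>1$ remain open.

## References

[1] Y. Li and R. E. Turner, "Rényi divergence variational inference," *NIPS*, 2016.

[2] M. D. Hoffman, D. M. Blei, C. Wang, and J. Paisley, "Stochastic variational inference," *JMLR*, 2013.

[3] Y. Li, J. M. Hernández-Lobato, and R. E. Turner, "Stochastic expectation propagation," *NIPS*, 2015.

[4] J. M. Hernández-Lobato, Y. Li, M. Rowland, D. Hernández-Lobato, T. Bui, and R. E. Turner, "Black-box α-divergence minimization," *ICML*, 2016.

[5] T. Geffner and J. Domke, "On the difficulty of unbiased alpha divergence minimization," *ICML*, 2021.

[6] K. Daudel, J. Benton, Y. Shi, and A. Doucet, "Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics," *JMLR*, 2023.

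[7] C. C. Margossian, L. Pillaud-Vivien, and L. K. Saul, "Variational inference for uncertainty quantification: an analysis of trade-offs," *JMLR*, 2025.

[8] S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner, "Multi-observation elicitation," *COLT*, 2017.

[9] M. Dereziński and M. W. Mahoney, "Distributed estimation of the inverse Hessian by determinantal averaging," *NeurIPS*, 2019.

[10] J. Urschel, V.-E. Brunel, A. Moitra, and P. Rigollet, "Learning determinantal point processes with moments and cycles," *ICML*, 2017.

[11] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.

[12] L. Gurvits, "Van der Waerden/Schrijver-Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all," *Electronic Journal of Combinatorics*, 2008.

[13] S. Barthelmé, P.-O. Amblard, and N. Tremblay, "Asymptotic equivalence of fixed-size and varying-size determinantal point processes," *Bernoulli*, 2019.

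[14] M. Kumar, "A quadratic lower bound for homogeneous algebraic branching programs," *Computational Complexity Conference*, 2017.

[15] B. Kostant and S. Rallis, "Orbits and representations associated with symmetric spaces," *American Journal of Mathematics*, 1971.

# Appendix

Section A constructs the hard datasets, and Section B uses them to prove Theorems 1 and 2. Section C proves Theorems 3 and 4. Section D treats auxiliary parameters.

## A The signed cycle datasets

Let $2\le k\le d$, and let $U$ be a $k\times d$ matrix with linearly independent rows $u_1,\dots,u_k$. For $\sigma\in\{\pm1\}^k$, put
$$a_j=u_j-\sigma_ju_{j+1},\qquad u_{k+1}=u_1,\qquad \chi(\sigma)=\prod_j\sigma_j.$$
We call $\sigma$ *even* if $\chi(\sigma)=1$, and *odd* otherwise.

Split the $N$ indices into $k$ groups whose sizes $N_j$ differ by at most one. In the dataset $\mathcal D_\sigma$, every point of group $j$ has input $\sqrt{\kappa/N_j}\,a_j$ and output zero. This dataset has scale $\kappa$, and
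$$\Lambda=I+\kappa A^\top A,\qquad A=K_\sigma U.$$
Here row $j$ of the $k\times k$ matrix $K_\sigma$ has $1$ in position $j$ and $-\sigma_j$ in position $j+1$, cyclically.

We have $\det K_\sigma=1-\chi(\sigma)$. For even $\sigma$, the kernel of $K_\sigma$ is spanned by a vector in $\{\pm1\}^k$. Thus $A$ has rank $k-1$ for even $\sigma$ and rank $k$ for odd $\sigma$.

**Lemma 1.** *Let $\Phi$ be an $M$-batch energy with $M<k$, and fix $v_+,v_-$. Either some even $\sigma$ has $\Phi(v_-;\mathcal D_\sigma)\le\Phi(v_+;\mathcal D_\sigma)$, or some odd $\sigma$ has $\Phi(v_+;\mathcal D_\sigma)\le\Phi(v_-;\mathcal D_\sigma)$.*

*Proof.* Each set of $M$ indices misses some group $j$, so its contribution to $\Phi$ does not depend on $\sigma_j$. Hence $\sum_\sigma\chi(\sigma)\Phi(v;\mathcal D_\sigma)=0$ for every $v$. If the lemma failed, then
$$\chi(\sigma)\big[\Phi(v_-;\mathcal D_\sigma)-\Phi(v_+;\mathcal D_\sigma)\big]>0$$
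for every $\sigma$. Summing over $\sigma$ gives a contradiction. ∎

**Lemma 2.** *Let $\Lambda=I+\kappa A^\top A$, and let $\rho(T)$ be the rank of the columns of $A$ indexed by $T$. Uniformly in $v$ and $\kappa\ge1$,*
$$F(v)=\max_T\Big\{\rho(T)\log\kappa+\sum_{i\in T}\log v_i\Big\}-\beta\sum_i\log v_i+O(1). \tag{5}$$
*In particular, for every random subset $T$,*
$$F(v)\ge\mathbb E[\rho(T)]\log\kappa+\sum_i\big(\Pr[i\in T]-\beta\big)\log v_i-O(1). \tag{6}$$
*The constants depend only on $A$ and $\alpha$.*

*Proof.* The minor $\det\Lambda_T$ is a product of $\rho(T)$ factors $1+\kappa\lambda$ with fixed $\lambda>0$. It is therefore within constant factors of $\kappa^{\rho(T)}$. The sum (2) is within a factor $2^d$ of its largest term, which gives (5). A maximum is at least an average, which gives (6). ∎

## B Proofs of the lower bounds

### B.1 Proof of Theorem 1

Let $k=M+1$. Put $d'=\lfloor M/\beta\rfloor+1$ if $M<r$, and $d'=d$ if $M=r$. In both cases
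$$k\le d'\le d,\qquad r':=\beta d'\in[M,M+1),$$
and $r'>M$ in the first case.

Choose $U$ with zero columns beyond the first $d'$. Take the first $d'$ columns in general position, so that any $k$ are independent and no $M$ of them span a subspace containing a vector of $\{\pm1\}^k$. This only requires finitely many non-zero polynomials not to vanish. Then
$$\rho(T)=\min\{|T\cap[d']|,\operatorname{rank}A\}.$$

Let $v_+=(1,\dots,1)$. For $\varepsilon\in(0,1]$, let $v_-$ equal $\varepsilon/\kappa$ on the first $d'$ coordinates and $1$ elsewhere. By (5),
$$F(v_+)=\operatorname{rank}(A)\log\kappa+O(1),\qquad F(v_-)=r'\log(\kappa/\varepsilon)+O(1).$$

Next choose a random size in $\{M,M+1\}$ with mean $r'$, and let $T\cap[d']$ be a uniform subset of that size. Include each remaining coordinate with probability $\beta$. All the inclusion probabilities equal $\beta$. Inequality (6), together with the two values above at $\varepsilon=1$, gives
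$$F^*=\min\{r',\operatorname{rank}A\}\log\kappa+O(1).$$
Up to errors that are bounded uniformly in $\kappa$ and $\varepsilon$, the losses are as follows.

| | $2\beta R(v_+)$ | $2\beta R(v_-)$ |
|---|---|---|
| $\sigma$ even | $0$ | $(r'-M)\log\kappa+r'\log(1/\varepsilon)$ |
| $\sigma$ odd | $(M+1-r')\log\kappa$ | $r'\log(1/\varepsilon)$ |

Suppose that $\Phi$ is faithful. First choose $\varepsilon$ so small that $R(v_-)>\omega(R(v_+))$ for all even $\sigma$ and all $\kappa\ge1$. Then choose $\kappa$ so large that $R(v_+)>\omega(R(v_-))$ for all odd $\sigma$. Each alternative of Lemma 1 now contradicts faithfulness.

If $M<r$, take $\varepsilon=1$. Lemma 1 and the table give the quantitative claim, with $c=\min\{r'-M,\,M+1-r'\}/(2\beta)$. ∎

### B.2 Proof of Theorem 2

Put $w=\lceil1/\beta\rceil$ and $k=M+1$. First suppose that $d=Mw+1$. Split the coordinates into $M$ blocks of size $w$ and a last block consisting of one coordinate $o$. Let $u_j$ be the indicator vector of block $j$. Let $\mathcal D_+$ have signs $(1,\dots,1)$, and let $\mathcal D_-$ have signs $(1,\dots,1,-1)$.

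*1) The datasets are indistinguishable.* A batch misses some group $j$. If $j=k$, the batch is the same in both datasets. Otherwise, reflect blocks $1,\dots,j$. This negates $a_i$ for $i<j$, fixes $a_i$ for $j<i<k$, and turns $u_k-u_1$ into $u_k+u_1$.

With output zero, the inputs $x$ and $-x$ give the same likelihood. The reflection therefore maps the batch likelihoods of $\mathcal D_+$ to those of $\mathcal D_-$. Every update has the same conditional law on both datasets, and so does the output.

*2) Their optima are incompatible.* The rank $\rho(T)$ is the smaller of $\operatorname{rank}A$ and the number of blocks that $T$ meets. Evaluate (5) at $v=(1,\dots,1)$ for $\mathcal D_+$. For $\mathcal D_-$, change $v_o$ to $1/\kappa$. This gives
$$F_+^*\le M\log\kappa+O(1),\qquad F_-^*\le(M+\beta)\log\kappa+O(1).$$

Since $w\beta\ge1$, each of the first $M$ blocks has a random non-empty subset with all inclusion probabilities equal to $\beta$. Let $T$ be the union of these subsets. Apply (6) to $T$ for $\mathcal D_+$, and to $T\cup\{o\}$ for $\mathcal D_-$. We obtain
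$$2\beta R_+(v)\ge-\beta\log v_o-O(1),\qquad 2\beta R_-(v)\ge\alpha\log(\kappa v_o)-O(1).$$
Hence $\alpha R_++\beta R_-\ge\frac\alpha2\log\kappa-O(1)$. The same inequalities show that $v_o^*=\Omega(1)$ on $\mathcal D_+$ and $v_o^*=O(1/\kappa)$ on $\mathcal D_-$.

*3) General $d$.* Place $J$ copies of the construction on disjoint coordinates, using $Jk\le d\le N$ nearly equal groups of datapoints. A batch misses a group in each copy, so the reflections of step 1 can be chosen separately in each. The loss is additive over the copies, and the unused coordinates contribute a non-negative amount. ∎

## C Analysis of the determinantal energies

We first prove two lemmas.

**Lemma 3.** *For $j\le\min\{M,d\}$, the estimator $\hat E_j$ of Algorithm 1 is unbiased for $E_j$. It is a polynomial in $v$ with non-negative coefficients.*

*Proof.* Let $X_{P,T}$ be the submatrix of $X$ with rows $P$ and columns $T$. Expansion in principal minors and the Cauchy–Binet formula give
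$$c_{j-l,l}=\sum_{P\subseteq\mathcal S,\ |P|=l}\ \sum_{|T|=j}\det(X_{P,T}X_{P,T}^\top)\prod_{i\in T}v_i.$$
Every coefficient is non-negative. A fixed set $P$ of size $l$ lies in $\mathcal S$ with probability $\binom Ml/\binom Nl$. The reweighted coefficient is therefore unbiased for its full-data value. Setting $\xi=\zeta$ shows that the full-data values sum over $l$ to $e_j(V\Lambda)$. ∎

Define the probability distribution
$$p_j(v)=\frac{b_jE_j(v)}{\sum_lb_lE_l(v)},\qquad j=0,\dots,d.$$
If $\lambda_i$ are the eigenvalues of $V\Lambda$, its generating function is $\prod_i(\alpha+\beta\lambda_i\xi)/(\alpha+\beta\lambda_i)$. It is thus the law of a sum of independent Bernoulli variables. Write $s(v)$ for its standard deviation and $\bar p(v)=\max_jp_j(v)$.

**Lemma 4.** *For all $v$,*
$$\frac1{1+\sqrt{12}\,s(v)}\le\bar p(v)\le\min\Big\{1,\frac1{s(v)}\Big\},\qquad \big(s(v)-s(v^*)\big)^2\le F(v)-F^*.$$

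*Proof.* The bounds on $\bar p$ are standard. Adding an independent uniform variable on $[0,1]$ gives a density that is bounded by $\bar p$ and has variance $s^2+1/12$. Any density bounded by $\bar p$ has variance at least $1/(12\bar p^2)$. This gives the lower bound.

On $[-\pi,\pi]$, the characteristic function has modulus at most $e^{-s^2(1-\cos t)}\le e^{-2s^2t^2/\pi^2}$. Fourier inversion then gives $\bar p\le\sqrt{\pi/8}/s\le1/s$.

For the last claim, put
$$Q=\sqrt{\beta/\alpha}\,V^{1/2}\Lambda^{1/2},\qquad W=\begin{pmatrix}I\\Q\end{pmatrix}(I+Q^\top Q)^{-1/2},\qquad \Pi=WW^\top.$$
Define $Q_*,W_*,\Pi_*$ in the same way at $v^*$. The matrix $W$ has orthonormal columns, so $\Pi$ is an orthogonal projection of rank $d$. Its lower left block is $Q(I+Q^\top Q)^{-1}$, whose squared Frobenius norm is
$$\sum_i\frac{\alpha\beta\lambda_i}{(\alpha+\beta\lambda_i)^2}=s(v)^2.$$

Let $\tilde v_i=\sqrt{v_iv_i^*}$. Using $F(\tilde v)\ge F^*$, and then applying $-\log x\ge1-x$ to the squared singular values of $W^\top W_*$, we get
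$$
\begin{aligned}
F(v)-F^*&\ge F(v)+F(v^*)-2F(\tilde v)\\
&=\log\frac{\det(I+Q^\top Q)\det(I+Q_*^\top Q_*)}{\det(I+Q^\top Q_*)^2}\\
&=-\log\big[\det(W^\top W_*)^2\big]\\
&\ge d-\|W^\top W_*\|_F^2=\tfrac12\|\Pi-\Pi_*\|_F^2.
\end{aligned}
$$
By the triangle inequality, each of the two off-diagonal blocks of $\Pi-\Pi_*$ has Frobenius norm at least $|s(v)-s(v^*)|$. ∎

### C.1 Proof of Theorem 3

The largest point in the support of $\pi$ is $\lfloor r\rfloor+1\le\min\{M,d\}$. By Lemma 3, $\Phi_\pi$ is an $M$-batch energy. Its per-batch terms are non-negative combinations of exponentials of linear functions of $\log v$, so they are convex.

Put $G=\log\Phi_\pi$. We use Newton's inequalities $E_j^2\ge E_{j-1}E_{j+1}$, which hold because $V\Lambda$ has positive eigenvalues.

*1) Faithfulness.* The sequence $g_j=\log E_j(v)-\beta\log\det V$ is concave. Let $g(\cdot)$ be its piecewise linear interpolation. By (3), $F(v)\le\max_jg_j$.

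Replacing $v$ by $e^tv$ adds $t(j-r)$ to $g_j$. Choose $t$ so that the resulting concave function is maximal at $r$. This shows that $F^*\le g(r)$.

Let $j_-<r<j_+$ be the extreme points of the support of $\pi$. Put
$$\gamma=\min\{r-j_-,\,j_+-r\},\qquad H=\max_{j_-\le j\le j_+}g_j\ \ge\ g(r).$$
Concavity gives $\max_jg_j\le g(r)+(d/\gamma)(H-g(r))$. Since $g(r)\ge F^*$ and $d/\gamma\ge1$,
$$F(v)-F^*\le\frac d\gamma(H-F^*).$$

We also have $H\le G(v)+C_1$ and $G(v)\le F(v)+C_2$, where $C_1=\max_{\pi_j>0}\log(1/\pi_j)$ and $C_2=\log\max_j(\pi_j/b_j)$. Hence $G(v')\le G(v)$ implies
$$F(v')-F^*\le\frac d\gamma\big(F(v)-F^*+C_1+C_2\big).$$
This proves faithfulness with an affine $\omega$.

*2) The loss of the minimiser.* The bounds in step 1 show that $G$ is coercive in $\log v$. It is strictly convex, because the indicator vectors of the sets of two consecutive sizes affinely span $\mathbb R^d$. So $\hat v$ exists and is unique. By (3) and (4),
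$$e^{G(v)-F(v)}=\sum_j\pi_j\frac{p_j(v)}{b_j}. \tag{7}$$
Let $\bar b=\max_jb_j$, which is attained at $\lfloor r+\beta\rfloor$. Stationarity of $G$ under scaling gives
$$\sum_j\pi_j(j-r)E_j(\hat v)=0. \tag{8}$$

Suppose first that $r=\ell+\tau$, with $\ell$ an integer and $0<\tau<1$. Then
$$\frac{b_\ell}{b_{\ell+1}}=\frac{(\ell+1)(d-r)}{r(d-\ell)}\in\Big[1-\tau,\ \frac1\tau\Big].$$
One of $b_\ell,b_{\ell+1}$ equals $\bar b$, so $\sum_j\pi_j/b_j\le2/\bar b$. Thus (7) is at most $2\bar p(v^*)/\bar b$ at $v^*$.

Equation (8) gives $E_\ell(\hat v)=E_{\ell+1}(\hat v)$. By log-concavity, this is the maximum of the sequence. At $\hat v$, (7) therefore equals $\max_jp_j(\hat v)/b_j$, which is at least $\bar p(\hat v)/\bar b$.

Suppose next that $r$ is an integer. Then $\bar b=b_r$, and
$$\frac{b_r}{b_{r+1}}=\frac{r+1}r\le2,\qquad \frac{b_r}{b_{r-1}}=\frac{d-r+1}{d-r}\le2.$$
Thus (7) is at most $\frac32\bar p(v^*)/\bar b$ at $v^*$. Equation (8) gives $E_{r-1}(\hat v)=E_{r+1}(\hat v)$, so $E_r(\hat v)$ is the maximum. Hence (7) is at least $\frac12\bar p(\hat v)/\bar b$ at $\hat v$.

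Put $\Delta=F(\hat v)-F^*$. In both cases, $G(\hat v)\le G(v^*)$ and Lemma 4 give
$$e^\Delta\le\frac{3\bar p(v^*)}{\bar p(\hat v)}\le3\bar p(v^*)\Big(1+\sqrt{12}\big(s(v^*)+\sqrt\Delta\big)\Big)\le14+11\sqrt\Delta.$$
This inequality fails for every $\Delta\ge4$. Therefore $R(\hat v)=\Delta/(2\beta)<2/\beta$.

*3) Factorised posteriors.* The arithmetic-geometric mean inequality gives $E_j\ge\det(V\Lambda)^{j/d}$. Since $\pi$ has mean $\beta d$, a second application gives $\Phi_\pi(v)\ge\det(\Lambda)^\beta$. If $\Lambda$ is diagonal, then $V=\Lambda^{-1}$ attains equality. ∎

### C.2 Proof of Theorem 4

If $M\ge d$, then (3) and Lemma 3 show that $e^F$ is an $M$-batch energy. It is exact.

Let $M<d$, and take the datasets of Section A with $k=d$, $U=I$ and $\kappa=1$. Then
$$\det\Lambda_T=\sum_{T'\subseteq T}\det\big[(K_\sigma^\top K_\sigma)_{T'}\big].$$
For $T'\ne[d]$, the off-diagonal entries of this submatrix lie along a union of paths. Conjugation by a diagonal sign matrix removes their signs, so the determinant does not depend on $\sigma$. For $T'=[d]$, the determinant is $(1-\chi(\sigma))^2$.

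By (2), all even datasets therefore share one function $F_+$, all odd datasets share one function $F_-$, and
$$e^{F_-(v)}=e^{F_+(v)}+4\beta^d\prod_iv_i^\alpha.$$
The last term has a non-zero gradient everywhere, so the minimisers $v_+$ and $v_-$ are different. By Lemma 1, there is a dataset on which the wrong one of them has energy no larger than the right one. Hence no energy is exact. ∎

## D Auxiliary parameters: proof of Theorem 5

We show that an exact scheme writes the polynomial $\operatorname{tr}B^{M+1}$ as a sum of $mM$ products. We then bound the number of products through the singular locus, a standard method in algebraic complexity [14].

*1) A family of datasets.* Let $L=M+1$, and let $\mathcal A$ consist of the $d^2$ vectors $\delta_i$ and $\delta_i\pm\delta_j$ with $i<j$. The matrices $aa^\top$, $a\in\mathcal A$, span the symmetric matrices and sum to $(2d-1)I$.

For each $a\in\mathcal A$ and $l\in[L]$, include the input $\sqrt{1+t_{a,l}}\,a$. Set the remaining inputs and all outputs to zero. With $s_a=\sum_lt_{a,l}$ and $\lambda_0=1+L(2d-1)$, we have
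$$\Lambda(t)=\lambda_0I+B(s),\qquad B(s)=\sum_as_aaa^\top.$$
Let $z(t)$ be the smooth branch of fixed points that exactness provides near $t=0$. Put $z_0=z(0)$. Then $\nu(z_0)=v_0:=(1/\lambda_0,\dots,1/\lambda_0)$.

*2) A local identity.* Put $\psi(v,\Lambda)=\operatorname{tr}\big[(\alpha I+\beta V\Lambda)^{-1}\big]-d$. Stationarity of $F$ under scaling gives $\psi(\nu(z(t)),\Lambda(t))=0$.

Integrate derivatives along the segment from $z(t)$ to $z_0$. This gives a smooth matrix $P(t)$ and a smooth vector $u(t)$ such that
$$h(z_0;t)=P(t)(z_0-z(t)),\qquad \psi(v_0,\Lambda(t))=u(t)^\top(z_0-z(t)).$$
By non-degeneracy, $P(t)$ is invertible near zero. Hence there are smooth functions $c_i$ with
$$\sum_{j\ge1}\Big(-\frac\beta{\lambda_0}\Big)^j\operatorname{tr}B(s)^j=\psi(v_0,\Lambda(t))=\sum_{i=1}^mc_i(t)\,h_i(z_0;t). \tag{9}$$
The left side and each $h_i(z_0;t)$ are invariant under permutations of $t_{a,1},\dots,t_{a,L}$, for each $a$. By averaging, we may take the $c_i$ to be invariant too.

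*3) A polynomial identity.* Take Taylor expansions in (9), modulo all the squares $t_{a,l}^2$ and all monomials of degree above $L$. In this quotient ring, $s_a^j/j!$ is the sum of the square-free monomials of degree $j$ in $t_{a,1},\dots,t_{a,L}$. The monomials in $s$ of degree at most $L$ therefore form a basis of the invariant elements. So (9) becomes an identity between polynomials in $s$, truncated at degree $L$.

Each $h_i(z_0;t)$ vanishes at $t=0$. It is also a sum of functions of at most $M$ of the variables $t_{a,l}$, so it has no square-free term of degree $L$. The part of (9) of degree $L$ thus reads
$$\Big(-\frac\beta{\lambda_0}\Big)^L\operatorname{tr}B(s)^L=\sum_{i=1}^m\sum_{j=1}^Mh_{i,j}(s)\,c_{i,L-j}(s). \tag{10}$$
Each factor is homogeneous, of the positive degree given by its second subscript.

*4) The singular locus.* Let $s$ be complex. The $2mM$ factors in (10) vanish at the origin, so their common zero set has codimension at most $2mM$. On this set the gradient of (10) vanishes. This means that $a^\top B(s)^Ma=0$ for all $a\in\mathcal A$, and hence that $B(s)^M=0$.

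The map $s\mapsto B(s)$ is a linear surjection onto the complex symmetric matrices. In that space, the set
$$\mathcal Z=\{B:B^\top=B,\ B^M=0\}$$
therefore has codimension at most $2mM$.

*5) Its dimension.* We use a special case of a dimension count of Kostant and Rallis [15], and include the argument. The set $\mathcal Z$ is a finite union of its intersections with similarity classes. At a smooth point $B$ of such an intersection, the tangent space lies in the symmetric part of the image of the map $Y\mapsto BY-YB$.

This map sends skew-symmetric matrices to symmetric ones, and symmetric matrices to skew-symmetric ones. Up to sign, the two restrictions are adjoint under the trace form, so they have the same rank.

The kernel of the whole map has dimension $\sum_{j=1}^Mn_j^2$, where $n_j$ is the number of Jordan blocks of $B$ of size at least $j$. Since $\sum_jn_j=d$, this dimension is at least $d^2/M$. It follows that
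$$\dim\mathcal Z\le\frac12\Big(d^2-\frac{d^2}M\Big).$$
The symmetric matrices have dimension $d(d+1)/2$, so $\mathcal Z$ has codimension at least $d^2/(2M)$. Together with step 4, this gives $m\ge d^2/(4M^2)$. ∎
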